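# The Sample Cost of Fast Unbiased Spectral Moments: Complex Weights Versus Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral moments of a kernel integral operator can be estimated without bias by averaging products along cycles of a measurement matrix. The average over all cycles has the least variance but is expensive, so Chun, Chung and Lee sum only the increasing cycles with a dynamic program. We ask how many extra samples fast computation requires. For subtraction-free programs the answer is an unconditional tradeoff: with $S$ operations, matching the optimal variance for the $n$-th moment takes order $1+n/\log S$ times as many rows and columns. Cancellation removes this cost. We weight the rows and columns by complex numbers obtained from the zeros of the truncated exponential series. The eigenvalues of the weighted Gram matrix are then exactly unbiased for all moments up to the matrix size, and all these estimates are computed together in cubic time. For Gaussian bilinear features with any spectrum, they match the optimal variance with a constant factor more samples, at all orders up to the square root of the matrix size. For arbitrary bounded features in strong noise, they attain the optimal sample size, and polynomial-size subtraction-free programs can need polynomially more.

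## 1 INTRODUCTION

When both inputs and features are sampled, the eigenvalues of the Gram matrix are biased estimates of the population spectrum. Chun et al. (2025) remove the bias from the spectral moments by using only products along cycles that repeat no row or column. Since the sum over all such cycles is too costly, they follow Kong and Valiant (2017) and keep the cycles with increasing indices.

This restriction has a statistical price. When noise dominates, it multiplies the variance of the $n$-th moment estimate by $(n!)^2/2n$. Recovering the loss takes about $n/e$ times as many inputs and features. Is some such loss unavoidable for a fast unbiased estimator, or could a better family of cycles avoid it?

We show that no family of cycles summed by a polynomial-size subtraction-free program recovers more than a logarithmic factor. The loss can nevertheless be avoided, by keeping every term of the naive estimator and making the biased terms cancel in expectation.

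We first recall the model and the optimal estimator. We then construct the weighted Gram matrix and bound its variance. Next we determine the tradeoff for subtraction-free programs, and compare the two approaches on noisy measurements. The longer proofs are in the Appendix.

## 2 KERNEL OPERATOR AND CYCLE ESTIMATORS

### 2.1 Measurement model

We observe the $P\times Q$ matrix
$$\Phi_{i\alpha}=\phi(x_i,w_\alpha)+\xi_{i\alpha},$$
where the $x_i\sim\rho_{\mathcal X}$, $w_\alpha\sim\rho_{\mathcal W}$ and $\xi_{i\alpha}\sim\mathcal N(0,\nu)$ are independent. The noise-free case is $\nu=0$. The kernel $\int d\rho_{\mathcal W}(w)\,\phi(x,w)\phi(x',w)$ defines an integral operator with eigenvalues $\lambda_l$ and moments $m(n)=\sum_l\lambda_l^n$.

Angle brackets denote expectations, and $(N)_n=N(N-1)\cdots(N-n+1)$. We assume that $\phi$ has finite moments of all orders. Variance statements are for $2\le n\le\min(P,Q)$.

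For index tuples $\mathbf i,\boldsymbol\alpha$ of length $n$, put
$$\Phi[\mathbf i,\boldsymbol\alpha]=\prod_{l=1}^n\Phi_{i_l\alpha_l}\Phi_{i_{l+1}\alpha_l},\qquad i_{n+1}=i_1 .$$
We call this monomial a *cycle* if neither tuple repeats an index. A cycle has mean $m(n)$ whenever $n\ge2$ or $\nu=0$.

### 2.2 Optimal estimator

Let $\hat m^*(n)$ be the average over all cycles, and $\hat m(n)$ the average over cycles with both tuples increasing. We call an estimator *unbiased* if its mean is $m(n)$ for every noise-free process with finite latent spaces. The argument of Halmos (1946) gives the following benchmark.

**Lemma 1.** *The average of any unbiased estimator over row and column permutations equals $\hat m^*(n)$. Hence $\hat m^*(n)$ has the least variance among unbiased estimators, for every process and noise level.*

When $\phi=0$, distinct cycles are uncorrelated. An $N\times N$ matrix then gives
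$$\operatorname{Var}\hat m^*(n)=\frac{2n\,\nu^{2n}}{(N)_n^2},\qquad \operatorname{Var}\hat m(n)=\frac{(n!)^2\,\nu^{2n}}{(N)_n^2}.\tag{1}$$

## 3 RELATED WORK

### 3.1 Computing cycle averages

Counting cycles of a given length is #W[1]-hard (Flum and Grohe, 2004). The exact methods for higher-order U-statistics of Chen et al. (2025) have a running-time exponent governed by treewidth. Yang (2026) uses the complete cycle average for Schatten norm sketching, and bounds its variance by that of the increasing cycles.

Color coding (Alon et al., 1995) sums a fraction $e^{-O(n)}$ of all cycles, in time exponential in $n$. Theorem 5 combines it with the bucket orders of Koivisto and Parviainen (2010).

Jerrum and Snir (1982) proved that summing all Hamiltonian cycles without subtraction takes exponential size, and Valiant (1980) showed that subtraction can save an exponential factor. Theorem 4 uses parse trees in the same way, cut into pieces as in depth reduction (Agrawal and Vinay, 2008). It applies to every weighted subfamily of cycles, which is what a variance bound requires.

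### 3.2 Complex weights and random matrix theory

Random roots of unity are used to cancel unwanted terms in subgraph counting (Kane et al., 2012). The zeros of the truncated exponential series were studied by Szegő (1924), and the facts about them in Lemma 2 are classical. We are not aware of their earlier use to debias a Gram matrix.

Inverting the Marchenko–Pastur equation (El Karoui, 2008) corrects the sample spectrum asymptotically, under a linear model. Our correction is exact at finite size and needs no such model. Our variance analysis uses the genus expansion for real Wishart matrices (Redelmeier, 2011) and the spoke diagrams of Mingo and Speicher (2006), with counts that are uniform in the order.

## 4 UNBIASED ESTIMATION WITH COMPLEX WEIGHTS

### 4.1 Weighted Gram matrix

Define $\zeta_1,\dots,\zeta_N\in\mathbb C$ by
$$\prod_{i=1}^N(1+\zeta_iz)=\sum_{j=0}^N\frac{z^j}{j!},$$
and let $Z_N=\operatorname{diag}(\zeta_1,\dots,\zeta_N)$.

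**Lemma 2.** *We have $\sum_i\zeta_i=1$, $\sum_i\zeta_i^j=0$ for $2\le j\le N$, and $|\zeta_i|\le4/N$.*

The naive estimator gives each row the weight $1/P$ and each column the weight $1/Q$. We instead use
$$M=Z_P\,\Phi\,Z_Q\,\Phi^\top,\qquad \tilde m(n)=\operatorname{Re}\operatorname{tr}M^n .$$

**Theorem 1.** *If $n_1+\dots+n_r\le\min(P,Q)$, then*
$$\Big\langle\prod_{j=1}^r\operatorname{tr}M^{n_j}\Big\rangle=\prod_{j=1}^r m(n_j),$$
*provided that $\nu=0$ or all $n_j\ge2$.*

*Proof.* Let $n=\sum_jn_j$. Expand the product over $n$ row indices and $n$ column indices, and group the terms by which indices coincide. The expected product of entries is constant on each group. The total row weight of a group has the form
$$\sum_{i_1,\dots,i_u\text{ distinct}}\zeta_{i_1}^{a_1}\cdots\zeta_{i_u}^{a_u},\qquad a_1+\dots+a_u=n .$$
By inclusion–exclusion, this equals $\prod_j\sum_i\zeta_i^{a_j}$ plus terms that each contain a power sum of order between $2$ and $n$. By Lemma 2, it is $1$ if every $a_j=1$ and $0$ otherwise.

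The same holds for columns. Only disjoint cycles remain, with total weight one. ∎

For noise-free data, the eigenvalues of $M$ are therefore an *unbiased sample spectrum*. Every symmetric polynomial of degree at most $\min(P,Q)$ is estimated without bias by evaluating it on them.

No real list of numbers has this property. Indeed, $\hat m^*(2)<0$ on the matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ padded with zeros. By Lemma 1, $m(2)$ has no nonnegative unbiased estimator.

For $P=Q=N$ the weights are also forced, up to order and reciprocal scaling. Suppose fixed diagonal matrices $D,D'$ satisfy $\langle\operatorname{tr}(D\Phi D'\Phi^\top)^n\rangle=m(n)$ for all $n\le N$, and rescale so that $\operatorname{tr}D'=1$. Take $\phi(x,w)=x$ with $x\sim\mathrm{Bernoulli}(q)$, so that $m(n)=q^n$. Comparing coefficients of $q$ shows that $D$ has the power sums in Lemma 2, which determine its entries. The same argument applies to $D'$.

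### 4.2 Algorithm

The weights depend only on the matrix size and can be tabulated. Assume $P\le Q$, transposing if necessary.

1. Form $M=Z_P\Phi Z_Q\Phi^\top$.
2. Compute its characteristic polynomial.
3. Obtain $\operatorname{tr}M^n$ for $n=1,\dots,P$ from Newton's identities, and return the real parts.

This takes $O(P^2Q)$ arithmetic operations for all orders together. The dynamic program of Chun et al. (2025) takes $O(nP^2Q)$ to reach order $n$.

### 4.3 Variance of $\tilde m(n)$

First consider the *Gaussian bilinear process*
$$\phi(x,w)=\sum_l\sqrt{\lambda_l}\,x^{(l)}w^{(l)},$$
with independent standard normal coordinates. It realizes any summable spectrum $\{\lambda_l\}$. Put $\mu_1=m(1)+\nu$ and $\mu_j=m(j)$ for $j\ge2$, and define
$$T_F=\sum_{\substack{j_1+\dots+j_F=2n\\ j_f\ge1}}\ \prod_{f=1}^Fj_f\,\mu_{j_f},\qquad \mathcal V(\tau)=n\sum_{F=1}^{2n}\tau^FT_F .$$
This one function controls both estimators.

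**Theorem 2.** *There is an absolute constant $C$ such that, for every Gaussian bilinear process and every $\nu\ge0$:*

1. *on an $N\times N$ matrix, $\operatorname{Var}\hat m^*(n)\ge\mathcal V\big(1/(2N)\big)$;*
2. *if $N=\min(P,Q)\ge Cn^2$, then $\operatorname{Var}\tilde m(n)\le\mathcal V(C/N)$.*

Since $\mathcal V$ is nondecreasing, Lemma 1 gives the following comparison.

**Corollary 1.** *Let $N\ge n^2$ and $P,Q\ge2CN$. For every Gaussian bilinear process and noise level, the variance of $\tilde m(n)$ on a $P\times Q$ matrix is at most that of any unbiased estimator on an $N\times N$ matrix.*

The factor $2C$ does not depend on the order, the rank or the spectrum. Our second bound allows arbitrary latent distributions.

**Theorem 3.** *Suppose $|\phi|\le1$ and $N=\min(P,Q)\ge12C(n^2+\nu)$. Then*
$$\operatorname{Var}\tilde m(n)\le\frac{6Cn^2}{N}+n\Big(\frac{C\nu}{N}\Big)^{2n}.$$

## 5 LIMITS OF DYNAMIC PROGRAMMING

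A *subtraction-free program of size $S$* is a sequence of $S$ nodes. Each node is an entry of $\Phi$, a positive constant, or the sum or product of two earlier nodes. The program may be drawn at random, independently of the data. This class contains the algorithm of Chun et al. (2025), its averages over random permutations, and color coding.

**Theorem 4.** *Suppose a subtraction-free program of size $S$ computes an unbiased estimator $h$ of $m(n)$ from an $N\times N$ matrix. For every process with noise variance $\nu$,*
$$\operatorname{Var}h\ge\Big(\frac{n\,\nu}{12N\lceil\log_2 4S\rceil}\Big)^{2n}.$$

For $N\ge n^2$ we have $(N)_n\ge N^n/2$, so the optimal variance in (1) is at most $(2\nu/N)^{2n}$. A program that matches it on an $N'\times N'$ matrix therefore needs
$$N'\ge\frac{nN}{24\lceil\log_24S\rceil}.$$
This tradeoff is attained.

**Theorem 5.** *For $1\le k\le n\le N$, there is an unbiased subtraction-free program of size $O(16^knN'^3)$ on $N'\times N'$ matrices, with $N'\le4nN/k$, that has the following property. For every Gaussian bilinear process and noise level, its variance is at most that of $\hat m^*(n)$ on an $N\times N$ matrix.*

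Thus, once $S$ exceeds a fixed polynomial in the matrix size, the best sample-size factor for subtraction-free programs over these processes is $\Theta(1+n/\log S)$. By Corollary 1, the factor for $\tilde m(n)$ is constant.

## 6 BOUNDED FEATURES IN STRONG NOISE

Suppose $|\phi|\le1$, as for rescaled random Fourier features. We want root-mean-square error at most $\varepsilon\le1$ from an $N\times N$ matrix, and we assume $\nu\ge n^2/\varepsilon^2$.

By Theorem 3, $\tilde m(n)$ succeeds with
$$N=O\big(\nu\,\varepsilon^{-1/n}\big).$$
No unbiased estimator does better. The part of $\hat m^*(n)$ of top degree in the noise has the variance in (1) whatever $\phi$ is, and this forces $N\ge\nu\varepsilon^{-1/n}$.

By Theorem 4, a subtraction-free program needs
$$N\ge\frac{n}{12\lceil\log_24S\rceil}\,\nu\,\varepsilon^{-1/n}.$$
For fixed $\varepsilon$ and $\nu=n^2/\varepsilon^2$, the weighted Gram matrix therefore needs $\Theta(n^2)$ rows and columns. Every unbiased subtraction-free program of size polynomial in $N$ needs $\Omega(n^3/\log n)$.

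## 7 DISCUSSION

Under strong noise, increasing cycles are within a logarithmic factor in sample size of the best polynomial-size subtraction-free estimator. Their remaining loss comes from the absence of cancellation, and a fixed complex reweighting of the Gram matrix removes it.

Unbiasedness holds for every process, but our optimality results have a narrower scope. They compare with square matrices, and they cover Gaussian bilinear features and bounded features in strong noise. We have not optimized $C$, so increasing cycles may remain preferable at small orders. Whether a polynomial-time estimator can satisfy Corollary 1 for every process is open.

# Appendix

## A Proofs of the lemmas

**Lemma 1.** Let $\bar h$ be the estimator averaged over permutations and over any internal randomness. Fix a matrix $A$. Take its row and column index sets as latent spaces, with probabilities $p$ and $q$, and let $\phi=A$.

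The mean of $\bar h-\hat m^*(n)$ is a polynomial, homogeneous in $p$ and in $q$. It vanishes on all probability vectors, hence identically. Its coefficient of $\prod_ip_i\prod_\alpha q_\alpha$ is $P!\,Q!\,(\bar h-\hat m^*(n))(A)$, so the two estimators agree at $A$. The variance claim follows from Jensen's inequality, because the law of $\Phi$ is invariant under row and column permutations. ∎

**Lemma 2.** Let $s_N(z)=\sum_{j\le N}z^j/j!$. Comparing coefficients in $\sum_i\log(1+\zeta_iz)=z+O(z^{N+1})$ gives the power sums. For $|z|\le N/4$, the bound $N!\ge(N/e)^N$ gives
$$|1-e^{-z}s_N(z)|=\Big|\frac1{N!}\int_0^zu^Ne^{-u}du\Big|\le\frac14\Big(\frac{e^{5/4}}4\Big)^N<1 .$$
So every zero $-1/\zeta_i$ of $s_N$ has modulus greater than $N/4$. ∎

## B Second moments as sums over partitions

### B.1 General processes

Consider $h=\sum c(\mathbf i,\boldsymbol\alpha)\Phi[\mathbf i,\boldsymbol\alpha]$ with $\sum c=1$ and $\langle h\rangle=m(n)$. Represent a term of $h\bar h$ by two circles. Each circle has $2n$ *sites*, alternately row and column sites, and $2n$ *edges*, which stand for matrix entries. In all partitions of the $4n$ sites below, row sites and column sites lie in separate blocks.

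Labeling the sites with indices determines a partition $\pi$ by equality of labels. Let $G(\pi)$ be the mean of the corresponding product of $4n$ entries. Define $\Gamma$ by Möbius inversion,
$$G(\pi)=\sum_{\sigma\le\pi}\Gamma(\sigma),$$
where $\sigma\le\pi$ means that $\sigma$ refines $\pi$. Let $W(\sigma)$ be the sum of the coefficients $c\,\bar c$ over labelings that are constant on the blocks of $\sigma$. The partition $\hat0$ into singletons contributes $m(n)^2$ to $\langle|h|^2\rangle$, so
$$\langle|h-m(n)|^2\rangle=\sum_{\sigma\ne\hat0}W(\sigma)\Gamma(\sigma).\tag{A1}$$

For $\hat m^*(n)$ on an $N\times N$ matrix, $W(\sigma)=0$ unless every nonsingleton block is a pair with one site on each circle. With $a$ row pairs and $b$ column pairs,
$$W(\sigma)=\frac1{(N)_a(N)_b}\ge N^{-a-b}.\tag{A2}$$

For $\operatorname{tr}M^n$, $W$ is a product over blocks. A block with $u$ sites on the first circle and $v$ on the second contributes $\sum_i\zeta_i^u\bar\zeta_i^v$. By Lemma 2, this is $1$ for a singleton and $0$ for any other block contained in one circle. For the remaining blocks, its modulus is at most $(16/N)^{u+v-1}$, where $N=\min(P,Q)$.

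Call $\sigma\ne\hat0$ *linked* if all its nonsingleton blocks meet both circles. Let $k(\sigma)$ be $4n$ minus its number of blocks. Taking a real part cannot increase the variance, so
$$\operatorname{Var}\tilde m(n)\le\sum_{\sigma\text{ linked}}(16/N)^{k(\sigma)}\,|\Gamma(\sigma)|.\tag{A3}$$

### B.2 Gaussian bilinear processes

Each site has two *ports*, one for each incident edge. A *diagram* is a perfect matching of the ports that matches row ports to row ports and column ports to column ports. Its *blocks* are the sets of sites connected by the matching. Its *faces* are the closed curves that alternate between edges and matched pairs. Each face $f$ has an even number $2j_f$ of edges, and $\sum_fj_f=2n$.

For $\nu=0$, Wick's formula forces one common coordinate $l$ along each face. Hence
$$\Gamma(\sigma)=\sum_{\text{diagrams with blocks }\sigma}\ \prod_f\mu_{j_f}\ \ge0 .\tag{A4}$$
For $\nu>0$, append $d$ eigenvalues equal to $\nu/d$ to the spectrum and let $d\to\infty$. The joint moments of the entries converge to those of the noisy process, and the power sums converge to the $\mu_j$. So (A4) holds for all $\nu$.

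## C Proof of Theorem 2

### C.1 Lower bound

By (A4), we may keep any subfamily of diagrams in (A1). Join $F$ sites of the first circle, in cyclic order, to $F$ sites of the second. At each such *rung*, match the two forward ports to each other and the two backward ports to each other. All other sites are singletons.

If consecutive rungs are $\ell_f$ edges apart on the first circle and $\ell_f'$ apart on the second, the faces have lengths $\ell_f+\ell'_f$.

Fix $j_1+\dots+j_F=2n$. The first rung can join two sites of the same type in $2n^2$ ways. Next choose $1\le\ell_f\le2j_f-1$ with $\sum_f\ell_f=2n$, and set $\ell'_f=2j_f-\ell_f$. Since $\ell_f$ and $\ell'_f$ have the same parity, every rung joins sites of the same type.

The number of choices of $(\ell_f)$ is the central coefficient of $\prod_f(z+\dots+z^{2j_f-1})$. This polynomial is symmetric and unimodal, with at most $4n$ terms. The central coefficient is therefore at least $\prod_fj_f/(4n)$.

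Each diagram is counted $F$ times, once for each choice of first rung. By (A2) and $2F\le2^F$,
$$\operatorname{Var}\hat m^*(n)\ge\sum_F\frac{2n^2}{4nF}\,N^{-F}T_F\ge\mathcal V\Big(\frac1{2N}\Big).$$

### C.2 Upper bound

We bound the right side of (A3) by counting diagrams with linked blocks. Call a site *active* if it is not a singleton. Suppose there are $s$ active sites in $B$ blocks, and $F$ faces. Put
$$g=s-B-F,\qquad\text{so that}\qquad k(\sigma)=s-B=F+g,\quad s\le2(F+g).$$
The active sites cut the circles into $s$ *arcs*. The *skeleton* records the matching of active ports, starting from the first active site of each circle, and forgets the arc lengths.

**Number of skeletons.** Regard each circle as a polygon whose sides are the active ports and whose corners are alternately sites and arcs. Glue matched sides, site corner to site corner. Since some block meets both circles, the result is a connected closed surface. It has two polygons, $s$ edges and $B+F$ vertices. Its Euler characteristic is $2-g$, so $g\ge0$.

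The embedded graph consists of a spanning tree and $g+1$ further edges. There are at most $4^s$ choices of plane tree. Each further edge is specified by two corners and a possible twist, in at most $8s^2$ ways. Marking a starting side and a direction in each polygon recovers the skeleton, and there are at most $(4s)^2$ markings. As $g\le s$, the number of skeletons with given $s$ and $g$ is at most
$$4^s(8s^2)^{g+1}(4s)^2\le C_1^s\,s^{2g}\tag{A5}$$
for an absolute constant $C_1$.

**Free arc lengths.** Call a face *pure* if all its arcs lie on one circle, and *mixed* otherwise. Let $F_0$ be the number of pure faces.

The matched pairs of an active block join its sites in a single cycle that visits both circles. At least two of these pairs therefore cross between the circles. So at most $s-2B$ active pairs do not cross. Every pure face uses such a pair, and no pair lies on two faces. Hence $F_0\le s-2B$.

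For a face with $c_f$ arcs, put $r_f=c_f-1$ if it is pure and $r_f=c_f-2$ if it is mixed. Then
$$r:=\sum_fr_f=s-2F+F_0\le2g .\tag{A6}$$

**Diagrams per skeleton.** Fix the skeleton and the face lengths $2j_f$. A diagram is determined by three choices.

1. Place the first active site on each circle. There are at most $4n^2$ ways.
2. Decide how much of each mixed face lies on the first circle, in at most $2j_f$ ways per face. For the longest face there is no choice: either it is pure, or its share is forced because the circle has length $2n$. That face has length at least $4n/F$. So there are at most $\frac F{4n}2^F\prod_fj_f$ ways in total.
3. Divide these lengths among the arcs. By Vandermonde's identity, there are at most $\prod_f\binom{2j_f}{r_f}\le\binom{4n}r$ ways.

Using $s^r/r!\le e^s$, $s\le4n$ and (A6), we get $\binom{4n}r\le e^s(4n/s)^{2g}$. The number of diagrams is thus at most
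$$nF\,2^Fe^s\,(4n/s)^{2g}\prod_fj_f .\tag{A7}$$

**Summation.** When we multiply (A5) and (A7), the factors $s^{2g}$ cancel. Now sum over the face lengths and over $s\le2(F+g)$. For an absolute constant $C_2$,
$$\sum_{\sigma\text{ linked}}(16/N)^{k(\sigma)}\Gamma(\sigma)\le n\sum_{F\ge1}\Big(\frac{C_2}N\Big)^FT_F\sum_{g\ge0}\Big(\frac{C_2n^2}N\Big)^g\le\mathcal V\Big(\frac CN\Big),\tag{A8}$$
where $C=2C_2$ and $N\ge Cn^2$. ∎

## D Proof of Theorem 3

Let $\Gamma^\circ$ correspond to the rank-one Gaussian process $\phi(x,w)=xw$, with the same noise variance. We claim that every process with $|\phi|\le1$ satisfies $|\Gamma(\sigma)|\le\Gamma^\circ(\sigma)$.

Apply Wick's formula to the noise alone. For a partial matching $\eta$ of the $4n$ edges, let $\pi_\eta$ be the finest partition under which matched edges have the same row and the same column. Then
$$G(\pi)=\sum_{\eta:\ \pi_\eta\le\pi}\nu^{|\eta|}H_\eta(\pi),$$
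where $H_\eta(\pi)$ is the mean product of $\phi$ over the unmatched edges. Therefore
$$\Gamma(\sigma)=\sum_{\eta:\ \pi_\eta\le\sigma}\nu^{|\eta|}\Gamma_\eta(\sigma),\qquad \Gamma_\eta(\sigma)=\sum_{\pi_\eta\le\pi\le\sigma}H_\eta(\pi)\prod_{b\in\sigma}(-1)^{q_b-1}(q_b-1)!,$$
where $q_b$ is the number of blocks of $\pi$ inside $b$.

Call the blocks of $\pi_\eta$ *classes*. Each site meets two edges, so the sites of a class form a path or a cycle under $\eta$. A class thus meets either two unmatched edges or none. Call it *open* in the first case and *closed* in the second.

Suppose a block of $\sigma$ contains a closed class together with other classes. Then $H_\eta$ does not depend on where the closed class is placed. If the other classes form $q$ blocks, the coefficients of its possible placements sum to $(-1)^qq!+q(-1)^{q-1}(q-1)!=0$. So $\Gamma_\eta(\sigma)=0$, for both processes.

In all other cases, let $u_b$ be the number of classes in $b$. The sum of $(q-1)!$ over partitions of $u$ objects, where $q$ is the number of blocks, counts cyclically ordered set partitions. Each arises by listing the objects with object 1 first and cutting some of the $u-1$ gaps. Since $|H_\eta|\le1$,
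$$|\Gamma_\eta(\sigma)|\le\prod_{b\in\sigma}2^{u_b-1}(u_b-1)! .$$
For $\phi=xw$, each open class contributes the square of a standard normal variable, whose $u$-th cumulant is $2^{u-1}(u-1)!$. The right side is therefore exactly $\Gamma^\circ_\eta(\sigma)$, which proves the claim.

By (A3) and (A8), $\operatorname{Var}\tilde m(n)\le\mathcal V(\tau)$ with $\tau=C/N$, $\mu_1=1+\nu$ and $\mu_j=1$ for $j\ge2$. Put $a(z)=\tau\nu z$ and $b(z)=\tau\sum_{j=1}^{2n}jz^j$. Then $\mathcal V(\tau)/n$ is the coefficient of $z^{2n}$ in
$$\sum_{F\ge1}(a+b)^F=\frac a{1-a}+\frac b{(1-a)(1-a-b)} .$$
The first term contributes $(\tau\nu)^{2n}$. Every coefficient of $b$ is at most $2n\tau$, and the assumption on $N$ gives $a(1),b(1)\le1/4$. So the second term contributes at most $\frac83\cdot2n\tau\le6n\tau$. ∎

## E Subtraction-free programs

### E.1 Proof of Theorem 4

The output has nonnegative coefficients. By Lemma 1, its average over permutations and over the random choice of program is $\hat m^*(n)$. So, almost surely, every monomial of the output is a cycle. Write $h=\sum_\gamma c_\gamma\Phi^\gamma$, where $\gamma$ ranges over cycles. Taking $\phi\equiv1$ shows that $\langle\sum_\gamma c_\gamma\rangle=1$.

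Let $k=\lceil\log_24S\rceil$. We will show that at most $K=(12kN/n)^{2n}$ coefficients are nonzero. This suffices. Given the program and the latent variables, $h$ is multilinear in the noise, with top-degree part $\sum_\gamma c_\gamma\xi^\gamma$. Hence
$$\operatorname{Var}h\ge\nu^{2n}\Big\langle\sum_\gamma c_\gamma^2\Big\rangle\ge\frac{\nu^{2n}}K\Big\langle\Big(\sum_\gamma c_\gamma\Big)^2\Big\rangle\ge\frac{\nu^{2n}}K .$$
There are at most $N^{2n}$ cycles in total, so we may assume $k\le n$.

**Cutting parse trees.** A *parse tree* unfolds the program from its output, keeping both arguments of each product and one argument of each sum. Since nothing cancels, the monomials of $h$ are exactly those of its parse trees. Each parse tree thus has $2n$ leaves that are matrix entries.

Repeatedly detach a minimal subtree that contains at least $k$ of the remaining entry leaves. By minimality it contains at most $2k$ of them. Counting the remainder at the root, this produces at most $2n/k+1\le3n/k$ pieces.

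The *outline* is the ordered tree formed by the pieces, each labeled by the program node at its top. There are at most $4^{t-1}$ ordered trees on $t$ vertices, so the number of outlines is at most $(4S)^{3n/k}\le3^{2n}$.

**Cycles with a given outline.** Fix an outline. Let $\mathcal A_j$ be the set of monomials of the $j$-th pieces of all parse trees with this outline. Pieces in the same position can be exchanged to give another parse tree. Therefore every product of one member from each $\mathcal A_j$ is a cycle.

View monomials as edge sets on the $2N$ rows and columns, and let $R_j$ be the set of vertices touched by members of $\mathcal A_j$. The product property has two consequences.

- No vertex belongs to three of the $R_j$, since some product would then have degree at least three there. Hence $\sum_j|R_j|\le4N$.
- All members of $\mathcal A_j$ have the same number $d_j\le2k$ of edges and the same odd-degree vertices, because the same remaining pieces complete each of them to a cycle.

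A member of $\mathcal A_j$ is a whole cycle or a disjoint union of paths with known endpoints. In the second case, start at the smallest unused endpoint, list the subsequent vertices of its path, and repeat. This encodes the member by $d_j$ elements of $R_j$. A whole cycle is also encoded by $d_j$ vertices.

Thus $|\mathcal A_j|\le|R_j|^{d_j}$. Since $\sum_jd_j=2n$, the inequality of arithmetic and geometric means gives
$$\prod_j|\mathcal A_j|\le\Big(\frac{\sum_jd_j|R_j|}{2n}\Big)^{2n}\le\Big(\frac{4kN}n\Big)^{2n}.$$
Multiplying by the number of outlines gives $K$. ∎

### E.2 Proof of Theorem 5

Let $q=\lceil eN/k\rceil$ and $N'=nq\le4nN/k$. Divide the rows into $n$ cells of size $q$. Divide $\{1,\dots,n\}$ into intervals with lengths between $k$ and $2k$.

Draw a row tuple as follows. Choose a uniform permutation $\omega$ of $\{1,\dots,n\}$ that preserves each interval, and take $i_l$ uniformly from cell $\omega(l)$. Draw a column tuple independently in the same way. Let $h$ be the exact average of $\Phi[\mathbf i,\boldsymbol\alpha]$ under this distribution. It is an average of cycles, so it is unbiased.

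To compute $h$, extend partial cycles one entry at a time. It is enough to record the starting row, the current vertex, the position, and the row and column cells already used in the current interval. This gives $O(16^knN'^2)$ states with at most $N'$ transitions each, and uses no subtraction.

In (A1), $W(\sigma)$ is now the probability that two independent draws agree on the blocks of $\sigma$. It vanishes unless every nonsingleton block is a pair joining the two circles within one interval. For $a$ row pairs in an interval of length $\ell\ge k$, the probability is
$$\frac1{(\ell)_a\,q^a}\le\Big(\frac e{kq}\Big)^a\le N^{-a}.$$
The same bound holds for columns, and different intervals are independent. So every $W(\sigma)$ is at most its value (A2) for $\hat m^*(n)$. Since $\Gamma\ge0$ by (A4), the variance comparison follows. ∎
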